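\documentclass[a4paper,preprint,prl]{revtex4}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\rme}{\mathrm{e}}

\begin{document}

\title{Finite-time dynamics of Boolean networks - a counting proof of the exact solution}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A short proof is given of the exact solution found by Mozeika and Saad for Boolean networks with quenched disorder and thermal noise. As in their work, each of $N$ sites has $k$ uniformly chosen inputs and a function drawn independently from an arbitrary distribution, and $k$ and the time horizon are fixed as $N\to\infty$. The proof rests on an identity valid at every $N$: the network produces a given histogram of trajectories with the same probability as $N$ independent sites whose inputs are drawn from that histogram. Neither a saddle point nor a tree approximation is needed. The argument covers models with memory and proves self-averaging with an exponential bound. We also recover the noise thresholds, and show that memoryless networks of balanced functions have no spin-glass solution at any positive noise level.
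\end{abstract}

\maketitle

Kauffman~\cite{Kauffman} proposed to describe gene regulation by $N$ binary variables, each updated by a randomly chosen Boolean function of $k$ randomly chosen others. The functions and connections are drawn once and then kept. The state of the network therefore becomes correlated with the disorder that drives it, and this correlation is the main obstacle to solving the dynamics.

The annealed approximation~\cite{Derrida} removes the obstacle by redrawing the disorder at every step. It loses the correlations between different times, and can fail when a site reads its own state~\cite{RTN}. Mozeika and Saad~\cite{MS} solved the quenched problem for an arbitrary distribution of functions. Their main result, Eq.~(7) of~\cite{MS}, is a closed equation for the large-$N$ law of the trajectory of one site in two copies of the network. The equations for the order parameters follow from it.

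Two routes to equations of this kind are in use. The generating functional calculation, detailed in~\cite{MSlong}, introduces conjugate order parameters, evaluates a complex integral at a saddle point and assumes self-averaging. The more elementary route follows the ancestors of a site backwards in time~\cite{DW,HN}; it underlies the dynamic cavity method~\cite{Neri,Metz} and the rigorous theory of local limits~\cite{LRW}. There one bounds the probability that two lines of ancestry meet, couples the ancestry to a tree, solves the dynamics on the tree, and repeats the coupling for pairs of sites to obtain self-averaging.

In this Letter we prove the equation, for fixed $k$ and a fixed time horizon, without examining the graph at all. If the trajectories of all sites are specified \emph{before} the disorder is averaged, the average takes one line and is exact, loops included. What remains is a tail bound for independent coin tosses and the fact that an output depends only on earlier inputs. The limiting equation and its self-averaging are obtained together.

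The closest earlier work is that of Samuelsson and Troein~\cite{ST}. They averaged in this order to count the cycles of noiseless Kauffman networks, and observed that the dominant histograms of time series satisfy a mean-field equation; see~\cite{Marcus} for a recent treatment of fixed points. Expressing the averaged path probability through the empirical law of the trajectories is also the starting point of the large-deviation theory of fully connected systems with Gaussian couplings~\cite{BG,Moynot}, and summing over histograms is the method of types~\cite{Csiszar}. Our contribution is to show that these ideas reduce the initial-value problem of~\cite{MS} to a few elementary lines.

The sites $i=1,\ldots,N$ carry spins $S_i(t)=\pm1$, which evolve for $T\geq1$ steps according to
\begin{equation}
S_i(t+1)=\eta_i(t)\,\alpha_i\big(S_{i_1}(t),\ldots,S_{i_k}(t)\big).
\label{eq:model}
\end{equation}
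The indices $i_1,\ldots,i_k$ are uniform on $\{1,\ldots,N\}$. The functions $\alpha_i:\{-1,1\}^k\to\{-1,1\}$ have an arbitrary common distribution, with average $\langle\cdots\rangle_\alpha$. The noise variables $\eta_i(t)=\pm1$ have mean $\theta=\tanh\beta\in[0,1]$, where $\beta$ is the inverse temperature and $\theta=1$ is the noiseless case. All these variables are independent. A second copy $\hat S$ has the same indices and functions, but its own initial state and independent noise.

The \emph{trajectory} $x_i$ of site $i$ is the sequence of pairs $x_i(t)=(S_i(t),\hat S_i(t))$, $0\leq t\leq T$. It lies in a set $\Omega$ of $4^{T+1}$ elements. A site with function $\alpha$, started at $x(0)$ and fed with prescribed input trajectories $y_j=(S_j,\hat S_j)$, produces $x=(S,\hat S)$ with probability
\begin{align}
w_\alpha(x|y_1,\ldots,y_k)=\prod_{t=0}^{T-1}\bigg[&\frac{1+\theta S(t+1)\,\alpha(S_1(t),\ldots,S_k(t))}{2}\nonumber\\
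&\times\frac{1+\theta\hat S(t+1)\,\alpha(\hat S_1(t),\ldots,\hat S_k(t))}{2}\bigg].
\label{eq:w}
\end{align}
If the function is random and the inputs are drawn independently from a distribution $\mu$ on $\Omega$, we say that the site is \emph{driven by} $\mu$. The probability of $x$, given $x(0)$, is then
\begin{equation}
W_\mu(x)=\sum_{y_1,\ldots,y_k}\ \prod_{j=1}^k\mu(y_j)\ \big\langle w_\alpha(x|y_1,\ldots,y_k)\big\rangle_\alpha .
\label{eq:W}
\end{equation}
The macroscopic state of the network is the histogram $L(x)=N^{-1}\sum_i\delta[x;x_i]$. We compare distributions in the total variation distance $\|\mu-\nu\|=\max_{A\subseteq\Omega}[\mu(A)-\nu(A)]$.

\medskip
\noindent\textbf{Theorem.} \emph{Fix the initial pairs $x_i(0)$ before the disorder is drawn, and let $P_0$ be their histogram. Exactly one probability distribution $P$ on $\Omega$ satisfies the Mozeika--Saad equation}
\begin{equation}
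P(x)=P_0(x(0))\sum_{y_1,\ldots,y_k}\ \prod_{j=1}^kP(y_j)\ \big\langle w_\alpha(x|y_1,\ldots,y_k)\big\rangle_\alpha .
\label{eq:main}
\end{equation}
\emph{For every $N$ and every $\epsilon>0$, with $\kappa=1+k+\cdots+k^{T-1}$,}
\begin{equation}
\Pr\big(\|L-P\|\geq\kappa\epsilon\big)\leq(N+1)^{|\Omega|}\,\rme^{-2N\epsilon^2},
\label{eq:bound}
\end{equation}
\emph{where the probability is over both the disorder and the noise.}

\medskip
\noindent\textbf{Proof.} Put $(\Phi\mu)(x)=P_0(x(0))W_\mu(x)$, so that (\ref{eq:main}) reads $P=\Phi P$.

First we average over the disorder. Specify trajectories $x_1,\ldots,x_N$ with the given initial values, and let $\mu$ be their histogram. For fixed disorder their probability is the product of the transition probabilities over sites and times, $\prod_iw_{\alpha_i}(x_i|x_{i_1},\ldots,x_{i_k})$. The $i$th factor involves only the function and indices of site $i$, so the factors are independent. Moreover, looking up the list $x_1,\ldots,x_N$ at a uniform index is the same as sampling from $\mu$. Hence
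\begin{equation}
\Pr(x_1,\ldots,x_N)=\prod_{i=1}^NW_\mu(x_i).
\label{eq:identity}
\end{equation}

Next we show that $L$ nearly solves (\ref{eq:main}). Sum (\ref{eq:identity}) over all lists with a given histogram $\mu$. The result says that $\Pr(L=\mu)$ equals the probability that $N$ \emph{independent} sites, started at the $x_i(0)$ and driven by $\mu$, have histogram $\mu$. Their expected histogram is $\Phi\mu$. To have histogram $\mu$, the fraction of them in the set $A=\{x:\mu(x)>(\Phi\mu)(x)\}$ must therefore exceed its expectation by $\|\mu-\Phi\mu\|$. By Hoeffding's inequality~\cite{Hoeffding}, an average of $N$ independent $\{0,1\}$-valued variables exceeds its expectation by at least $d\geq0$ with probability at most $\rme^{-2Nd^2}$. Thus $\Pr(L=\mu)\leq\rme^{-2N\|\mu-\Phi\mu\|^2}$. There are at most $(N+1)^{|\Omega|}$ histograms, so
\begin{equation}
\Pr\big(\|L-\Phi L\|\geq\epsilon\big)\leq(N+1)^{|\Omega|}\,\rme^{-2N\epsilon^2}.
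\label{eq:near}
\end{equation}

Finally we solve the equation. The output of a site up to time $t+1$ depends on its inputs only up to time $t$. So if $\mu$ and $\nu$ have the same marginal on the times $0,\ldots,t$, then $\Phi\mu$ and $\Phi\nu$ have the same marginal on $0,\ldots,t+1$. It follows that $\Phi^T$ sends all distributions with initial marginal $P_0$ to a single distribution $P$. In particular $P=\Phi^TL=\Phi^T(\Phi L)=\Phi P$, and any solution $Q$ of (\ref{eq:main}) satisfies $Q=\Phi^TQ=P$. Changing the law of the $k$ inputs from $\mu$ to $\nu$, one input at a time, gives $\|\Phi\mu-\Phi\nu\|\leq k\|\mu-\nu\|$. Therefore
\[
\|L-P\|\leq\sum_{n=0}^{T-1}\|\Phi^nL-\Phi^{n+1}L\|\leq\kappa\,\|L-\Phi L\|,
\]
and (\ref{eq:bound}) follows from (\ref{eq:near}). \hfill$\square$

\medskip
In~\cite{MS} the initial pairs are sampled independently from a law $P(S(0),\hat S(0))$. In that case we condition on them, and $P_0$ tends to this law by the law of large numbers. The solution of (\ref{eq:main}) is a polynomial in $P_0$, since it equals $\Phi^{T+1}\nu$ for any fixed distribution $\nu$. Hence, for fixed $k$ and $T$, the histogram $L$ converges in probability to the solution with the limiting initial law, which we denote by $P$ from now on. As $L$ is bounded,
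\begin{equation}
\big\|\overline{\langle L\rangle}-P\big\|\leq\overline{\big\|\langle L\rangle-P\big\|}\leq\overline{\big\langle\|L-P\|\big\rangle}\longrightarrow0,
\label{eq:limit}
\end{equation}
where the brackets average over noise and initial states, and the bar over disorder. The vanishing of the first term is the main result of~\cite{MS}. The vanishing of the second is the self-averaging assumed there. The limit is unchanged if the inputs of each site must differ from one another and from the site itself. Indeed, this amounts to conditioning on an event of probability $\prod_{j=1}^k(1-j/N)^N\to\rme^{-k(k+1)/2}$, which costs only a bounded factor in (\ref{eq:bound}).

The magnetizations $m(t)$ and $\hat m(t)$, the correlation $C(t,s)$ and the overlap $C_{12}(t)$ are the averages under $P$ of $S(t)$, $\hat S(t)$, $S(t)S(s)$ and $S(t)\hat S(t)$. Equation (\ref{eq:main}) says that a sample of $P$ can be generated by setting $S(t+1)=\eta(t)\alpha(S_1(t),\ldots,S_k(t))$, and likewise for $\hat S$. Here the initial pair, the function, the noise variables and the $k$ inputs are independent, and each input has law $P$. Two spins $\sigma,\sigma'$ with means $m,m'$ and mean product $C$ have joint law $(1+\sigma m+\sigma'm'+\sigma\sigma'C)/4$. Taking averages therefore gives
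\begin{align}
m(t+1)&=f(m(t)),\qquad\hat m(t+1)=f(\hat m(t)),\label{eq:m}\\
C(t+1,s+1)&=F(m(t),m(s),C(t,s))\qquad(t\neq s),\label{eq:C}\\
C_{12}(t+1)&=F(m(t),\hat m(t),C_{12}(t)),\label{eq:C12}
\end{align}
with $C(t,t)=1$ and $C(t,0)=m(t)m(0)$ for $t>0$, where
\begin{align*}
f(m)&=\theta\sum_{\sigma}\prod_{j=1}^k\left[\frac{1+\sigma_jm}{2}\right]\langle\alpha(\sigma)\rangle_\alpha,\\
F(m,m',C)&=\theta^2\sum_{\sigma,\sigma'}\prod_{j=1}^k\left[\frac{1+\sigma_jm+\sigma_j'm'+\sigma_j\sigma_j'C}{4}\right]\langle\alpha(\sigma)\alpha(\sigma')\rangle_\alpha,
\end{align*}
and the sums run over $\{-1,1\}^k$. These are Eqs.~(8)--(10) of~\cite{MS}. When both copies have the stationary magnetization $m$, the stationary correlation and the stationary overlap obey the same equation, $q=F(m,m,q)$. Here and below, stationary states refer to these recursions, in which $N\to\infty$ has been taken first.

In the annealed model the disorder shared by the two copies is redrawn at each step, and is thus independent of the state on which it acts. Each step is then an instance of the theorem with $T=1$. By induction on $t$ and the continuity of $f$ and $F$, the limiting magnetizations and overlap again obey (\ref{eq:m}) and (\ref{eq:C12}). The annealed approximation is therefore exact for these quantities in the model (\ref{eq:model}). Its prediction $C(t,s)=m(t)m(s)$ for $t\neq s$ solves (\ref{eq:C}) if all sites use the same function, because then $F(m,m',mm')=f(m)f(m')$, but it fails in general. For uniformly random functions, for example, $f=0$ and $F=\theta^2[(1+C)/2]^k$, so $m(1)=m(2)=0$ while $C(2,1)=\theta^22^{-k}$.

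We turn to the two noise thresholds of~\cite{MS}. Suppose that $g(\sigma)=\langle\alpha(\sigma)\rangle_\alpha$ satisfies $\sum_\sigma g(\sigma)=0$, which for $\theta>0$ is the condition for $m=0$ to be a fixed point of (\ref{eq:m}). Then
\begin{equation}
|f(m)|\leq\frac{\theta}{b(k)}\,|m|,\qquad b(k)=\frac{4^r(r!)^2}{(2r+1)!},\qquad r=\left\lfloor\frac{k-1}{2}\right\rfloor .
\label{eq:b}
\end{equation}
In particular, for $\tanh\beta<b(k)$ the paramagnetic solution $m=0$ is unique and attracts every initial value. The proof is a condensed form of the comparison with majority in~\cite{MS,MSlong}. Replacing $g(\sigma)$ by $g(-\sigma)$ if necessary, take $m\geq0$. Put $\pi(\sigma)=\prod_j[(1+\sigma_jm)/2]$ and $\chi(\sigma)=\sgn\sum_j\sigma_j$, with $\sgn0=0$. The number $c=\sqrt{\pi(\sigma)\pi(-\sigma)}=2^{-k}(1-m^2)^{k/2}$ does not depend on $\sigma$, and comparing $\pi(\sigma)$ with $\pi(-\sigma)$ shows that $|\pi-c|=\chi\cdot(\pi-c)$. Since $|g|\leq1$ and both $g$ and $\chi$ sum to zero,
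\[
\Big|\sum_\sigma g\pi\Big|=\Big|\sum_\sigma g\cdot(\pi-c)\Big|\leq\sum_\sigma\chi\cdot(\pi-c)=\sum_\sigma\chi\pi\equiv M(m).
\]
Let $Z$ be a sum of $k-1$ independent spins of mean $m$. Differentiating the product $\pi$ shows that $M'(m)$ is the expectation of $\frac k2[\sgn(Z+1)-\sgn(Z-1)]$. This is $k\Pr(Z=0)$ for $k=2r+1$ and $\frac k2\Pr(|Z|=1)$ for $k=2r+2$, and both equal $(1-m^2)^r/b(k)$. As $M(0)=0$, we obtain $M(m)\leq m/b(k)$, which proves (\ref{eq:b}). The constant is sharp, since the majority of $2r+1$ inputs has $f'(0)=\theta/b(k)$. As noted in~\cite{MS}, for odd $k$ it coincides with the threshold for noisy formulas~\cite{Evans}.

The second threshold concerns spin-glass solutions, those with $m=0$ and $q\neq0$. Expanding the product in $F$ gives the standard Fourier formula for noise stability~\cite{ODonnell},
\begin{equation}
F(0,0,q)=\theta^2\sum_{J\subseteq\{1,\ldots,k\}}\langle a_J^2\rangle_\alpha\,q^{|J|},\qquad a_J=2^{-k}\sum_\sigma\alpha(\sigma)\prod_{j\in J}\sigma_j .
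\label{eq:fourier}
\end{equation}
The weights $\langle a_J^2\rangle_\alpha$ sum to one by Parseval's identity. For $\theta>0$, the value $q=0$ is a fixed point exactly when $\langle a_\emptyset^2\rangle_\alpha=0$. This means that every function in use is balanced, taking the values $\pm1$ equally often. In that case (\ref{eq:fourier}) gives
\[
|F(0,0,q)|\leq\theta^2|q|\qquad(|q|\leq1).
\]
Thus at $m=0$ the solution $q=0$ is unique and attracting for \emph{every} finite $\beta$. This conclusion was reached in~\cite{MS,MSlong} for $\tanh^2\beta<b(k)$, and those papers left open whether some distribution of balanced functions has a spin-glass solution at lower positive noise. In the model (\ref{eq:model}) none does.

Models with memory need no further argument. Let each function also read the state of its own site, so that $\alpha(S(t);S_1(t),\ldots,S_k(t))$ replaces $\alpha(S_1(t),\ldots,S_k(t))$ in (\ref{eq:w}), and similarly for the second copy. An example is the threshold rule of~\cite{Li,RTN} treated in~\cite{MS},
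\[
\alpha(S;S_1,\ldots,S_k)=\sgn(H-2h)+S\,\delta[H;2h],\qquad H=\sum_{j=1}^k\xi_j(1+S_j),
\]
with any real $h$ and with couplings $\xi_j=\pm1$ drawn independently for each link from a common law. The path probability for fixed disorder is still $\prod_iw_{\alpha_i}(x_i|x_{i_1},\ldots,x_{i_k})$. The weight $w_\alpha$ is still a probability distribution for $x$ given $x(0)$, under which the output up to time $t+1$ depends on the inputs only up to time $t$. The proof used nothing else about $w_\alpha$, so the theorem and (\ref{eq:limit}) hold as stated. What is lost in general is the reduction to (\ref{eq:m})--(\ref{eq:C12}), because $S(t)$ is correlated with the function and the inputs of its site.

At any fixed time horizon, the exact solution is thus a consequence of the identity (\ref{eq:identity}) and causality. The bound (\ref{eq:bound}) is informative only while $T$ is below a small multiple of $\log N$, and it makes no statement about the attractors of a finite network. The identity itself holds for all $N$ and $T$, and may be of use at longer times.

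\end{document}
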